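# The limit processes of the iterated difference between the empirical distribution function and its concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $D$ send a function on $[0,1]$ to its least concave majorant minus the function itself. We ask what happens when $D$ is applied $k$ times. For Brownian motion $W$, the concave majorant of $k^{1/4}D^kW$ converges almost surely and uniformly to $\sqrt{\pi t(1-t)}$. For the empirical distribution function $F_n$ of a sample from a positive $C^1$ density on $[0,1]$ with negative derivative, we find the local limit processes of $D^kF_n$ at interior points, for odd $k=o(n^2/\log^4n)$. The limit obtained by Kulikov and Lopuhaä for $k=1$ persists if and only if $k=o(n^{2/3})$. For $k\sim\tau n^{2/3}$ it is replaced by the gap between Brownian motion with parabolic drift and its taut string, in a tube whose width is determined by a nonlinear parabolic equation. For $k\gg n^{2/3}$ the drift disappears.

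## 1 Introduction

Consider $n$ independent observations from a density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function $F_n$. Our results on $F_n$ assume that

(A) $f$ is continuously differentiable, with $f>0$ and $f'<0$ on $[0,1]$.

Write $\mathrm{CM}_Ih$ for the least concave majorant of $h$ on $I$, put $\mathrm{CM}=\mathrm{CM}_{[0,1]}$, and let $Dh=\mathrm{CM}h-h$. For $t\in(0,1)$, define
$$\zeta^{(k)}_{nt}(s)=c_1(t)\,n^{2/3}\,[D^kF_n]\big(t+c_2(t)sn^{-1/3}\big),\tag{1.1}$$
where $c_1=(|f'|/(2f^2))^{1/3}$, $c_2=(4f/|f'|^2)^{1/3}$, and $D^kF_n$ is set to zero outside $[0,1]$.

KIEFER AND WOLFOWITZ (1976) bounded $DF_n$ uniformly, and WANG (1994) found its limit law at a point. KULIKOV AND LOPUHAÄ (2006) proved that $\zeta^{(1)}_{nt}$ converges in distribution to
$$\zeta=\mathrm{CM}_{\mathbb R}Z-Z,\qquad Z(s)=W(s)-s^2,$$
with $W$ a standard two-sided Brownian motion. For other cumulative estimators and for $L_p$-distances, see LOPUHAÄ AND MUSTA (2018).

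The proof of Kulikov and Lopuhaä treats $D$ as a map of a function space into itself. Such a map can be applied again, and we ask what then becomes of their theorem. With $K_k=K_k(h)=\mathrm{CM}(D^{k-1}h)$, we have
$$h=K_1-K_2+\dots+(-1)^{k-1}K_k+(-1)^kD^kh.$$
Thus $D^kh$ is the remainder in a canonical expansion of $h$ as an alternating series of concave functions.

For Brownian motion on $[0,1]$, the terms of this series have a deterministic limit shape. We prove that almost surely
$$k^{1/4}K_k(W)(t)\to\sqrt{\pi t(1-t)}\ \text{ uniformly},\qquad k^{1/4}\max_{[0,1]}D^kW\to\frac{\sqrt\pi}2 .\tag{1.2}$$
For $F_n$ and odd $k$, there are three regimes.

- If $k=o(n^{2/3})$, and only then, the process (1.1) still converges to $\zeta$.
- If $k\sim\tau n^{2/3}$, it converges to $T-Z$, where $T$ is the taut string between $Z$ and $Z+\rho$. The width $\rho$ is deterministic. Unlike $c_1(t)$ and $c_2(t)$, it is found by solving a boundary value problem on all of $[0,1]$.
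- If $n^{2/3}\ll k\ll n^2/\log^4n$, then $D^kF_n$ is of order $n^{-1/2}k^{-1/4}$. Its local limit comes from the taut string of Brownian motion without drift.

The closest earlier work on the iteration concerns regression. Applied to cumulative sums of a vector, it is, up to sign, the iterative isotone regression of GUYADER, JÉGOU, NÉMETH AND NÉMETH (2014). They show that it converges to the data, and their Theorem 2 is the vector form of property 2 of Lemma 2.1 below. GUYADER, HENGARTNER, JÉGOU AND MATZNER-LØBER (2015) prove consistency for an unspecified sequence $k_n$, without a rate. The limit shape and limit law of the remainder do not seem to have been considered.

We use the law of large numbers of LIFSHITS AND SETTERQVIST (2015) for the energy of the Brownian taut string, whose constant was identified by LIFSHITS AND PODCHISHCHAILOV (2024). Our comparison argument follows the corrector method of homogenization theory. CALDER AND SMART (2020) used homogenization to find the limit shape of a different iteration, convex hull peeling.

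In Section 2 we show that the iteration produces taut strings, and that it can be compared with strings in prescribed tubes. In Section 3 we determine the asymptotic curvature of these strings. The limit theorems follow in Section 4.

## 2 Basic properties of the iterates

We apply $D$ to cadlag functions on $[0,1]$ that are continuous at $1$. Write $\|h\|$ for the supremum norm, $h^*(t)=h(t)\vee h(t-)$ and $h_*(t)=h(t)\wedge h(t-)$. Recall that $\mathrm{CM}h$ is continuous, equals $h$ at $0$ and $1$, and is affine near every interior point where it exceeds $h^*$.

A continuous function $T$ on an interval is *taut between $l$ and $u$* if

- $l\le T\le u$,
- $T$ is convex near each interior point where $T>l^*$,
- $T$ is concave near each interior point where $T<u_*$.

Define the concave functions $V_k=V_k(h)$ by $V_{-1}=V_0=0$ and $V_k=V_{k-2}+K_k$.

**Lemma 2.1** *The iterates have the following properties.*

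1. *$0\le D^kh\le K_{k+1}\le K_k$ for $k\ge2$, and $D^{k+2}h\le D^kh$ for $k\ge1$. In particular, for even $0\le j<k$,*
$$\tfrac{k-j}2\,K_k\le V_k-V_j\le\tfrac{k-j}2\,K_{j+2}.\tag{2.1}$$
2. *$V_k=\mathrm{CM}(V_{k-1}+(-1)^{k-1}h)$ for $k\ge1$.*
3. *For odd $k\ge3$, the function $T_k=h+D^kh$ equals $V_k-V_{k-1}$ and is taut between $h$ and $h+K_k$. The functions $V_k$ and $V_{k-1}$ have no common kink where $K_k>h^*-h_*$.*
4. *$V_k$ is subadditive and positively homogeneous in $h$, and $V_k(h)\le k\|h\|$.*
5. *Let $k$ be even. Adding an affine function to $h$ does not change $V_k(h)$. If $p$ is continuous and concave, then $V_k(p)=0$ and $V_k(-p)\le2\|p\|$.*

**Proof:** Put $g_k=D^kh$, so that $g_k\ge0$ and $g_k+g_{k-1}=K_k$ for $k\ge1$. For $k\ge2$ this gives $g_k\le K_k$, and hence $K_{k+1}\le K_k$. Since $g_{k+2}-g_k=K_{k+2}-K_{k+1}$, property 1 follows.

The sets $S_k=\{(g_k)_*=0\}$ are closed and contain $0$ and $1$. By property 1, $S_k\subset S_{k+2}$. As $K_k$ is locally affine off $S_k$, so is $V_k$. By induction,
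$$V_k=V_{k-1}+(-1)^{k-1}h+g_k.$$
Hence $V_k$ is a concave majorant of $q=V_{k-1}+(-1)^{k-1}h$ that equals $q^*$ on $S_k$ and is affine in between. It is therefore the least one, which is property 2.

For odd $k\geq3$ we have $T_k-h^*=(g_k)_*$ and $(h+K_k)_*-T_k=(g_{k-1})_*$. Where the first is positive, $V_k$ is locally affine, so $T_k$ is locally convex. Where the second is positive, $T_k$ is locally concave. Their sum is $K_k-(h^*-h_*)$, which completes property 3.

Property 4 follows from property 2 by induction, since $\mathrm{CM}$ is monotone and sublinear. For property 5, note that $D$ ignores affine terms, that $Dp=0$, and that $D(-p)$ is the concave function obtained by subtracting from $p$ its chord. ∎

Let $h$ and $w>0$ be continuous on a compact interval $J$. Define
$$\mathcal E_J(h,w)=\min\Big\{\int_JT'^2:\ |T-h|\le w/2\text{ on }J,\ T=h\text{ on }\partial J\Big\},$$
where $T$ is absolutely continuous. There is a unique minimizer $T$, and one-sided perturbations show that it is taut between $h-w/2$ and $h+w/2$. In particular it is affine near $\partial J$. Thus $-T''=\mu_+-\mu_-$, with finite measures $\mu_+$ and $\mu_-$ supported by $\{T=h-w/2\}$ and $\{T=h+w/2\}$, respectively. If $\tilde T$ is the minimizer for another width $\tilde w$, then
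$$\mathcal E_J(h,\tilde w)-\mathcal E_J(h,w)\ge2\int(\tilde T-T)\,d(\mu_+-\mu_-)\ge-\int(\tilde w-w)\,d(\mu_++\mu_-).\tag{2.2}$$

For a measure $\mu$ on $(0,1)$, let $G\mu(t)=\int(t\wedge x)(1-t\vee x)\,\mu(dx)$. For $J=[0,1]$, put $P(h,w)=G\mu_+$ and $Q(h,w)=G\mu_-$. These are concave, and $P-Q$ equals $T$ minus its chord. The next lemma says that when $V_k$ is close to $Q$, it grows by about $w$ every two steps.

**Lemma 2.2** *Let $h$ and $w>0$ be continuous on $[0,1]$, with $w$ concave, and let $Q=Q(h,w)$. Let $0\le j<k$ be even, $m=(k-j)/2$ and $b\ge0$.*

1. *If $V_j\le Q+b$, then $V_k\le Q+mw+b$.*
2. *If $V_j\ge Q-mw-b$, then $V_k\ge Q-b$.*

**Proof:** We may assume $h(0)=h(1)=0$. Then $T=P-Q$, and all $V_i$ vanish at $0$ and $1$. For $a\ge0$,
$$Q+aw+h\le P+(a+\tfrac12)w,\qquad P+aw-h\le Q+(a+\tfrac12)w.$$
The right hand sides are concave, so the first claim follows from property 2 of Lemma 2.1.

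Next suppose that $V_i\ge Q-aw-b$, with $i$ even and $a\ge\frac12$. On the support of $\mu_+$ we have $h=P-Q+w/2$. As $V_{i+1}\geq V_i+h$, on that set
$$V_{i+1}\ge P-(a-\tfrac12)w-b.$$
This inequality also holds at $0$ and $1$. On each of the remaining intervals, its left side is concave and its right side is convex, so it holds everywhere. For odd $i$, interchange $P$ and $Q$ and use $\mu_-$. After $2m$ steps we obtain the second claim. ∎

**Lemma 2.3** *Let $\rho>0$, and let $l$ be continuous on $\mathbb R$ and not within bounded distance of an affine function. Then exactly one function $T$ is taut between $l$ and $l+\rho$.*

*Suppose that $T_n$ is taut between $l_n$ and $u_n$ on intervals tending to $\mathbb R$, and that $l_n\to l$ and $u_n\to l+\rho$ locally uniformly. Then $T_n\to T$ locally uniformly.*

**Proof:** Let $T$ and $S$ be taut in the same tube. Where $T>S$, we have $T>l^*$ and $S<u_*$, so $T$ is locally convex and $S$ is locally concave. It follows that $|T-S|$ is convex. In the tube between $l$ and $l+\rho$ it is also bounded on $\mathbb R$, hence constant. A positive constant would make $T$ and $S$ affine, which is excluded. This proves uniqueness.

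Fix $x$ and put $c=l(x)+\rho/2$. On a fixed neighbourhood of $x$, the constant $c$ is taut between $l_n$ and $u_n$ for large $n$. There $|T_n-c|$ is convex and uniformly bounded. Hence the $T_n$ are locally uniformly Lipschitz. Strict inequalities between a limit point and the boundaries hold for $T_n$ on a fixed neighbourhood, so every limit point is taut. This proves convergence. Existence follows by taking for $T_n$ the minimizer in $\mathcal E_{[-n,n]}(l+\rho/2,\rho)$. ∎

Lemma 2.3 applies almost surely to $Z$ and $W$. We define our limit processes by
$$\begin{aligned}\zeta_\rho&=T-Z,&&\text{with $T$ taut between $Z$ and $Z+\rho$},\\ \xi&=T-W,&&\text{with $T$ taut between $W$ and $W+1$}.\end{aligned}\tag{2.3}$$
Both are stationary, since the construction commutes with shifts and with the addition of affine functions.

## 3 Brownian approximation

By KOMLÓS, MAJOR AND TUSNÁDY (1975), we may assume that there are Brownian motions $W_n$, with bridges $B_n(u)=W_n(u)-uW_n(1)$, such that
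$$\sqrt n(F_n-F)=B_n\circ F+R_n,\qquad\|R_n\|=O_p(n^{-1/2}\log n).\tag{3.1}$$
Thus $\sqrt nF_n=W_n\circ F+(\sqrt n-W_n(1))F+R_n$. Since $F$ is concave, properties 4 and 5 of Lemma 2.1 show that, with probability tending to one, for all even $k$,
$$-4\sqrt n-k\|R_n\|\le\sqrt n\,V_k(F_n)-V_k(W_n\circ F)\le k\|R_n\|.\tag{3.2}$$
Also, $B_n$ is Hölder continuous of order $1/3$, and $n^{-1/2}x^{1/3}\le n^{-1/18}(x+n^{-2/3})$ for $x\geq0$. Hence
$$\eta_n:=\sup_{y,z}\frac{|(F_n-F)(z)-(F_n-F)(y)|}{|z-y|+n^{-2/3}}\to0\quad\text{in probability}.\tag{3.3}$$

We first treat narrow tubes around Brownian motion. We use the fact that almost surely
$$L^{-1}\mathcal E_{[0,L]}(W,1)\to\pi^2/6,\qquad L\to\infty.\tag{3.4}$$
LIFSHITS AND SETTERQVIST (2015) prove convergence to $\mathcal C^2/r^2$ for a tube of half-width $r$, and LIFSHITS AND PODCHISHCHAILOV (2024) show that $\mathcal C=\pi/\sqrt{24}$. Energies for variable widths were considered by BLINOVA AND LIFSHITS (2022). We derive the version needed here from (3.4).

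**Lemma 3.1** *Let $f$ be any positive continuous density on $[0,1]$. Almost surely, for every continuous $w>0$ on $[0,1]$,*
$$\epsilon^3Q(W\circ F,\epsilon w)\to\frac{\pi^2}6\,G(f^2w^{-3}dx)\quad\text{uniformly, as }\epsilon\downarrow0.$$

**Proof:** By (3.4) and Brownian scaling, $\epsilon^2\mathcal E_J(W,\epsilon)\to\pi^2|J|/6$ in probability. The functional $\mathcal E_J(\cdot,\epsilon)^{1/2}$ is $1$-Lipschitz for the Cameron–Martin norm. By Gaussian concentration, $\epsilon\,\mathcal E_J(W,\epsilon)^{1/2}$ differs from its median by more than $x$ with probability at most $2e^{-x^2/(2\epsilon^2)}$. The Borel–Cantelli lemma along $\epsilon=1/i$, with monotonicity in $\epsilon$, makes the convergence almost sure. We fix an outcome for which it holds for all $J=F(I)$, where $I$ has rational endpoints.

The same asymptotic lower bound holds without boundary conditions. Indeed, let $|S-W|\le\epsilon/2$ on $J$. Take short end intervals $J_1,J_2$ of $J$, with minimizers $S_1,S_2$. Let $\chi$ equal $1$ between them and fall linearly to $0$ at $\partial J$. Replacing $S$ by $\chi S+(1-\chi)S_i$ on $J_i$ gives an admissible function, so
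$$\mathcal E_J(W,\epsilon)^{1/2}\le\|S'\|_2+\big(\mathcal E_{J_1}(W,\epsilon)+\mathcal E_{J_2}(W,\epsilon)\big)^{1/2}+\epsilon\|\chi'\|_2.$$
Multiply by $\epsilon$, let $\epsilon\downarrow0$, and then shrink $J_1$ and $J_2$.

Partition $[0,1]$ into short rational intervals $I$. If $T=S\circ F$, then $\int_IT'^2$ lies between $\min_If$ and $\max_If$ times $\int_{F(I)}S'^2$. For an upper bound, concatenate the minimizers for the widths $\epsilon\min_Iw$. For a lower bound, apply the preceding paragraph with the widths $\epsilon\max_Iw$. Refining the partition gives
$$\epsilon^2\mathcal E_{[0,1]}(W\circ F,\epsilon w)\to\frac{\pi^2}6\int_0^1\frac{f^2}{w^2}.$$

Now let $\varphi$ be continuous, and apply (2.2) to the widths $\epsilon w$ and $\epsilon(w+\theta\varphi)$. Let $\epsilon\downarrow0$, and then let $\theta\to0$ from either side. For the measures belonging to the width $\epsilon w$, this yields
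$$\epsilon^3\int\varphi\,d(\mu_++\mu_-)\to\frac{\pi^2}3\int_0^1\varphi\,\frac{f^2}{w^3}.$$
The kernel of $G$ is uniformly continuous, so $\epsilon^3(P+Q)\to\frac{\pi^2}3G(f^2w^{-3}dx)$ uniformly. Since $P-Q$ stays bounded, the lemma follows. ∎

In a tube of width of order $n^{-2/3}$ around $F_n$, the drift cannot be neglected. There we compute the curvature of the string one slope at a time. Let $N_\rho(h;J)$ be the supremum of the $m\geq0$ for which $J$ contains points $s_0<t_1<s_1<\dots<t_m<s_m$ with
$$h(t_i)+\rho<h(s_{i-1})\wedge h(s_i),\qquad i=1,\dots,m.$$
This is the number of dips of $h$ deeper than $\rho$. Such dips correspond to the $\rho$-extrema of NEVEU AND PITMAN (1989), which SCHERTZER (2018) related to taut strings. Clearly
$$N_{\rho+2\delta}(h;J)\le N_\rho(\tilde h;J)\quad\text{if }|h-\tilde h|\le\delta\text{ on }J.\tag{3.5}$$
Define
$$\nu(\rho)=E\,N_\rho(Z;\mathbb R),\tag{3.6}$$
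and write $h^a(t)=h(t)-at$.

**Lemma 3.2** *The function $\nu$ is finite, continuous and strictly decreasing on $(0,\infty)$, and $\nu(0+)=\infty$. Under (A), for $\rho>0$, $0<x<y<1$ and any closed interval $J$ with $[x,y]\subset J\subset[0,1]$,*
$$\int_{f(y)}^{f(x)}N_{\rho n^{-2/3}}(F_n^a;J)\,da\to\int_x^y|f'(t)|\,\nu(\rho c_1(t))\,dt\quad\text{in probability}.\tag{3.7}$$

**Proof:** We begin with a bound for a process $h=X-d$ on an interval containing $0$. Here $X$ is continuous, centered and Gaussian, with $X(0)=0$ and $E(X(s)-X(r))^2\le C|s-r|$. The drift satisfies $d(0)=d'(0)=0$ and $d''\ge2c>0$.

By Kolmogorov's criterion and scaling, the Hölder constant of order $1/3$ of $X$ on $[-R,R]$ has $L_p$-norm $O(R^{1/6})$ for every $p$. Summing over dyadic $R$ shows that each moment of
$$H=\sup_{r<s}\frac{|X(s)-X(r)|}{(s-r)^{1/3}(1+|r|\vee|s|)^{1/4}}$$
is bounded in terms of $C$. If $0\le r<s$ and $h(s)-h(r)>\rho$, then
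$$H(s-r)^{1/3}(1+s)^{1/4}\ge\rho+cs(s-r)\ge\rho^{2/3}\{cs(s-r)\}^{1/3}.$$
Consequently, with $C'$ depending only on $c$ and $\rho$,
$$s\le L:=C'(1+H)^{12},\qquad s-r\ge\rho^3H^{-3}(1+L)^{-3/4}.\tag{3.8}$$
The mirror image holds for falls on the negative half-line. Enlarging $C'$, we also have $h(s)<h(0)$ for $|s|>L$.

A dip with $t_i\ge0$ is followed by such a rise, and a dip with $t_i\le0$ is preceded by such a fall. Hence $N_\rho(h)$ is bounded by a polynomial in $H$. Moreover, it equals the count on $[-L,L]$. Indeed, $s_m>L$ forces $t_m<0$, and then $s_m$ may be replaced by $0$. The point $s_0$ is treated symmetrically.

Taking $h=Z$ shows that $\nu$ is finite. Since $Z$ is nowhere monotone, $\nu(0+)=\infty$.

For continuity, fix $\rho$ and an integer $R$. Suppose that $N_\cdot(Z;[-R,R])$ jumps at $\rho$, with left limit $m$. By compactness, there is a configuration of $m$ dips of depth at least $\rho$ that maximizes $\sum Z(s_i)-\sum Z(t_i)$. Its points are local extrema of $Z$ on $[-R,R]$, and two of their values differ by exactly $\rho$. This has probability zero, because the maximum of $Z$ over a closed rational interval, minus its minimum over a disjoint one, has a density. Dominated convergence now gives continuity of $\nu$. By (3.5), the functional $N_\rho(\cdot;[-R,R])$ is also almost surely continuous at $Z$.

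For strict monotonicity, let $0<8\delta<\rho'-\rho$. By (3.8), for large $R$ there is positive probability that $Z$ has no rise exceeding $\delta$ in $[R,\infty)$ and no fall exceeding $\delta$ in $(-\infty,-R]$. This event is independent of $Z$ on $[-R,R]$, whose law has full support among continuous paths vanishing at $0$. So with positive probability, $Z$ is uniformly within $2\delta$ of a function with a single dip, of depth $(\rho+\rho')/2$. Then (3.5) gives $N_\rho(Z;\mathbb R)\ge1$ and $N_{\rho'}(Z;\mathbb R)=0$.

By (3.1), (3.5) and continuity of $\nu$, it suffices to prove (3.7) for $\tilde F_n=F+n^{-1/2}B_n\circ F$. For $a=f(t)$, the integrand is then the number of dips deeper than $\rho c_1(t)$ of
$$h_{nt}(s)=c_1(t)n^{2/3}\big\{\tilde F_n^a(t+c_2(t)sn^{-1/3})-\tilde F_n^a(t)\big\}.$$
These processes satisfy the assumptions above, uniformly in $n$ and $t$. For $t\in(x,y)$ they converge in distribution to $Z$ on compact sets. For two distinct values of $t$ they converge jointly to independent copies, since the cross covariances tend to zero.

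By localization and almost sure continuity, the counts converge in the same sense, and they have bounded moments. So the mean of the left side of (3.7) tends to the right side, and its variance tends to zero. ∎

**Lemma 3.3** *Assume (A). Fix an outcome and a subsequence along which $\eta_n\to0$ and (3.7) holds whenever $x,y,\rho$ and the endpoints of $J$ are rational. Let $k=k_n\ge3$ be odd, and suppose that along this subsequence*
$$n^{2/3}K_k(F_n)\to w,\qquad V_{k-1}(F_n)\to v,$$
*uniformly. Then $w>0$ and $-v''=|f'|\,\nu(c_1w)$ on $(0,1)$.*

**Proof:** The measures $\mu_n=-V_{k-1}''$ converge vaguely on $(0,1)$ to $\mu=-v''$. The string $T=T_k$ is piecewise linear, and we only consider values $a$ that are not among its slopes. Let $M(a,I)$ be the number of local minima of $T^a$ in a compact interval $I\subset(0,1)$. Its integral over $a$ is the sum of the upward jumps of $T'$ in $I$. By property 3 of Lemma 2.1,
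$$\int M(a,I)\,da\le\mu_n(I),\tag{3.9}$$
with equality if $K_k$ exceeds the jumps of $F_n$ on $I$.

Let $0<x<y<1$ and $\rho>\max_{[x,y]}w$ be rational. For large $n$, each dip of $F_n^a$ in $[x,y]$ deeper than $\rho n^{-2/3}$ forces a local minimum of $T^a$ in $(s_{i-1},s_i)$. Hence
$$\mu([x,y])\ge\int_x^y|f'|\,\nu(\rho c_1).\tag{3.10}$$
As $\nu(0+)=\infty$, the function $w$ is not identically zero. Being concave and nonnegative, it is positive on $(0,1)$. In particular, equality holds in (3.9) for large $n$.

We next show that $T'\to f$ uniformly on compact subsets of $(0,1)$. Since $\eta_n\to0$ and $\|T-F_n\|=O(n^{-2/3})$, the mean slope of $T$ on each of $[t-n^{-1/3},t]$ and $[t,t+n^{-1/3}]$ is $f(t)+o(1)$. Suppose that $T'(t)>a>f(t)+\gamma$ for a fixed $\gamma>0$. Then the maximal interval $[r,s]\ni t$ on which $T^a$ increases lies within $n^{-1/3}$ of $t$.

The string has a convex kink at $r$ and a concave kink at $s$. So $T(r)=F_n(r-)+K_k(r)$ and $T(s)=F_n(s)$, and therefore
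$$F_n(s)-F_n(r-)\ge a(s-r)+K_k(r).$$
For large $n$ this contradicts $\eta_n\to0$, since $n^{2/3}K_k(r)$ is bounded away from zero. Slopes below $f(t)-\gamma$ are excluded in the same way.

Finally, let $J\subset(0,1)$ be a closed rational interval with $[x,y]$ in its interior, and let $0<\rho<\min_Jw$ be rational. For large $n$ and all $a\in(f(y),f(x))$, the function $T^a$ increases at the left end of $J$ and decreases at the right end. Its local extrema in $J$ therefore alternate, beginning and ending with a maximum. At the maxima $T=F_n$, and at the minima $T=F_n(\cdot-)+K_k$. Moving the minima slightly to the left, we get
$$M(a,J)\le N_{\rho n^{-2/3}}(F_n^a;J).$$
On any compact $I\subset(x,y)$, all slopes of $T$ eventually lie in $(f(y),f(x))$. Equality in (3.9), together with (3.7), gives
$$\mu((x,y))\le\int_x^y|f'|\,\nu(\rho c_1).\tag{3.11}$$
Thus $\mu$ is absolutely continuous. Shrinking the intervals in (3.10) and (3.11) identifies its density as $|f'|\nu(c_1w)$. ∎

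## 4 Limit shapes and process convergence

For a positive continuous density $f$ on $[0,1]$, let $\psi\in C[0,1]$ be the solution of
$$-\psi''=\frac{\pi^2f^2}{4\psi^3}\ \text{ and }\ \psi>0\ \text{ on }(0,1),\qquad\psi(0)=\psi(1)=0.\tag{4.1}$$
It exists by TALIAFERRO (1979), who shows that $-y''=qy^{-\lambda}$ has a positive solution vanishing at $0$ and $1$ when $\lambda>0$, $q$ is positive and continuous, and $\int_0^1t(1-t)q(t)\,dt<\infty$. It is unique because the difference of two solutions is convex wherever it is positive. For $f\equiv1$, differentiation shows that $\psi(t)=\sqrt{\pi t(1-t)}$.

**Theorem 4.1** *Let $f$ be a positive continuous density on $[0,1]$. Almost surely, and uniformly on $[0,1]$,*
$$k^{1/4}K_k(W\circ F)\to\psi,\qquad k^{-3/4}V_k(W\circ F)\to\tfrac23\psi,$$
*the second limit being along even $k$. In particular, (1.2) holds.*

**Proof:** Fix an outcome as in Lemma 3.1. By (4.1) and Dini's theorem, $\frac{\pi^2}6G(f^2(\psi+\delta)^{-3}dx)$ tends uniformly to $\frac23\psi$ as $\delta\downarrow0$. Put $u_k=\frac23k^{3/4}\psi$. By Lemma 3.1, we can let $\delta_k\downarrow0$ so slowly that the concave widths $w_k=k^{-1/4}(\psi+\delta_k)$ satisfy
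$$\|Q(W\circ F,w_k)-u_k\|=o(k^{3/4}).$$
For even $k$, let $\alpha_k=\max(V_k-u_k)$ and $\beta_k=\max(u_k-V_k)$. Both are nonnegative and $O(k^{3/4})$. For $\alpha_k$, this follows from Lemma 2.2 with $j=0$ and width $w_k$. For $\beta_k$, it follows from $V_k\ge0$.

Fix $\theta\in(\frac12,1)$, take even $j\sim\theta k$, and let $m=(k-j)/2$. Apply the first part of Lemma 2.2 with width $w_j$, and the second part with width $w_k$:
$$\begin{aligned}\alpha_k&\le\alpha_j+\|u_j+mj^{-1/4}\psi-u_k\|+o(k^{3/4}),\\ \beta_k&\le\beta_j+\|u_k-mk^{-1/4}\psi-u_j\|+o(k^{3/4}).\end{aligned}$$
The derivative of $\frac23k^{3/4}$ is $\frac12k^{-1/4}$. By Taylor's formula, both norms are eventually at most $C(1-\theta)^2k^{3/4}$, with $C$ independent of $\theta$. If $A$ is the limit superior of either $\alpha_k/k^{3/4}$ or $\beta_k/k^{3/4}$, we obtain
$$A\le\theta^{3/4}A+C(1-\theta)^2.$$
Dividing by $1-\theta^{3/4}$ after rearranging, and letting $\theta\uparrow1$, gives $A=0$. This proves the claim for $V_k$.

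By (2.1) and monotonicity of $K_k$, for $\theta<1$ we now have, uniformly,
$$k^{1/4}K_k\le\frac43\,\frac{1-\theta^{3/4}}{1-\theta}\,\psi+o(1),\tag{4.2}$$
and the reverse inequality holds for $\theta>1$. Let $\theta\to1$. The second statement in (1.2) follows from $\max D^kW=\max K_{k+1}(W)$. ∎

For the empirical distribution function, the critical regime is governed by the equation
$$-\partial_t^2v=|f'(t)|\,\nu\big(2c_1(t)\,\partial_\tau v\big),\qquad v(0,t)=v(\tau,0)=v(\tau,1)=0,\tag{4.3}$$
with $\nu$ as in (3.6). A solution is a continuous function on $[0,\infty)\times[0,1]$ such that, on $(0,\infty)\times(0,1)$, the two derivatives exist and are continuous, $\partial_\tau v>0$, and the equation holds.

**Theorem 4.2** *Assume (A). Then (4.3) has a unique solution $v$. The function $w=2\partial_\tau v$ satisfies $w(\tau,t)\to\infty$ as $\tau\downarrow0$, for each $t\in(0,1)$. Moreover, for $k=k_n$:*

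1. *If $k/n^{2/3}\to\tau\in(0,\infty)$, then $\|n^{2/3}K_k(F_n)-w(\tau,\cdot)\|\to0$ in probability.*
2. *If $k/n^{2/3}\to\infty$ and $k=o(n^2/\log^4n)$, then $\|n^{1/2}k^{1/4}K_k(F_n)-\psi\|\to0$ in probability.*

**Proof:** Let $v$ and $\tilde v$ be solutions, and let $\delta>0$. Suppose that $v-\tilde v-\delta\tau$ has a positive maximum on $[0,\tau_1]\times[0,1]$. At a maximum point, $\tau>0$, $0<t<1$ and $\partial_\tau v\ge\partial_\tau\tilde v+\delta$. Since $\nu$ is strictly decreasing, (4.3) gives $\partial_t^2(v-\tilde v)>0$ there, which is impossible. Hence $v\le\tilde v$, and uniqueness follows by symmetry.

We prove existence together with part 1. For $\tau>0$, put
$$j_n(\tau)=2\lceil\tau n^{2/3}/2\rceil,\qquad v_n(\tau,\cdot)=V_{j_n(\tau)}(F_n),\qquad w_n(\tau,\cdot)=n^{2/3}K_{j_n(\tau)+1}(F_n).$$
By (3.2), Theorem 4.1 and (2.1), uniformly in $t$,
$$0\le v_n(\tau,\cdot)\le\tfrac23\tau^{3/4}\psi+o_p(1),\qquad0\le w_n(\tau,\cdot)\le2v_n(\tau,\cdot)/\tau.\tag{4.4}$$
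Every subsequence has a further one along which, almost surely, the assumptions of Lemma 3.3 on $\eta_n$ and (3.7) hold, and the error in (4.4) tends to zero for all rational $\tau$. Fix such a subsequence and such an outcome.

The functions in (4.4) are concave in $t$, and $\psi$ vanishes at the endpoints. From any further subsequence we can therefore extract one along which they converge uniformly, for every rational $\tau>0$. Call the limits $v(\tau,\cdot)$ and $w(\tau,\cdot)$. By Lemma 3.3,
$$w(\tau,\cdot)>0,\qquad-\partial_t^2v(\tau,\cdot)=|f'|\,\nu(c_1w(\tau,\cdot))\quad\text{on }(0,1).\tag{4.5}$$
For rational $\sigma<\tau$, (2.1) gives
$$\tfrac12(\tau-\sigma)\,w(\tau,\cdot)\le v(\tau,\cdot)-v(\sigma,\cdot)\le\tfrac12(\tau-\sigma)\,w(\sigma,\cdot).\tag{4.6}$$
By (4.4) and (4.6), $v$ extends continuously to $[0,\infty)\times[0,1]$, with the boundary values in (4.3).

For real $\tau>0$, consider the monotone limits $w(\tau-,\cdot)$ and $w(\tau+,\cdot)$ along the rationals. Both are concave and, by monotone convergence, satisfy (4.5) with the same $v(\tau,\cdot)$. As $\nu$ is strictly decreasing, they coincide. By (4.4) and Dini's theorem, $w$ extends continuously to $(0,\infty)\times[0,1]$. Then (4.6) gives $w=2\partial_\tau v$, so $v$ solves (4.3).

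By uniqueness, the limit does not depend on the outcome or on the subsequences. Hence $w_n(\tau,\cdot)\to w(\tau,\cdot)$ uniformly in probability for rational $\tau$. Part 1 follows from monotonicity of $K_k$ in $k$ and continuity of $w$.

Suppose that $w(0+,t)<\infty$ for some $t\in(0,1)$. By concavity in $t$ and monotonicity in $\tau$, the function $w$ is then bounded. As $\nu>0$, this gives $-\partial_t^2v\ge c>0$, which contradicts $v(\tau,\cdot)\to0$.

In part 2, both $\sqrt n$ and $k\|R_n\|$ are $o_p(k^{3/4})$. By (3.2) and Theorem 4.1, $\sqrt n\,j^{-3/4}V_j(F_n)\to\frac23\psi$ uniformly in probability, for even $j\sim\theta k$ and each $\theta>0$. We conclude as in (4.2). ∎

We can now identify the local limits. Convergence in distribution is in the space of cadlag functions on $\mathbb R$, and $\zeta_\rho$ and $\xi$ are defined in (2.3).

**Theorem 4.3** *Assume (A), fix $t\in(0,1)$, and let $k=k_n$ be odd.*

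1. *The process $\zeta_{nt}^{(k)}$ converges in distribution to $\zeta$ if and only if $k=o(n^{2/3})$. In that case, on any fixed compact set, it equals $\zeta_{nt}^{(1)}$ with probability tending to one.*
2. *If $k/n^{2/3}\to\tau\in(0,\infty)$, then $\zeta_{nt}^{(k)}$ converges in distribution to $\zeta_\rho$, where $\rho=c_1(t)w(\tau,t)$.*
3. *If $k/n^{2/3}\to\infty$ and $k=o(n^2/\log^4n)$, then the process*
$$s\mapsto\frac{n^{1/2}k^{1/4}}{\psi(t)}\,[D^kF_n]\Big(t+\frac{\psi(t)^2}{f(t)\sqrt k}\,s\Big)$$
*converges in distribution to $\xi$.*

**Proof:** We start with parts 2 and 3. In part 2, put $b_n=n^{-2/3}/c_1(t)$ and $\delta_n=c_2(t)n^{-1/3}$. In part 3, put $b_n=n^{-1/2}k^{-1/4}\psi(t)$ and $\delta_n=\psi(t)^2/(f(t)\sqrt k)$. Define
$$l_n(s)=\frac{F_n(t+\delta_ns)-F_n(t)-f(t)\delta_ns}{b_n},\qquad u_n(s)=l_n(s)+\frac{K_k(t+\delta_ns)}{b_n}.$$
In both cases $f(t)\delta_n=nb_n^2$ and $\log n=o(nb_n)$. By (3.1), the centered part of $l_n$ converges in distribution to $W$. Its mean is $(\frac12f'(t)+o(1))s^2\delta_n^2/b_n$, which tends to $-s^2$ in part 2 and to $0$ in part 3. By Theorem 4.2, $(l_n,u_n)$ converges in distribution to $(Z,Z+\rho)$ and $(W,W+1)$, respectively.

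By property 3 of Lemma 2.1, the function $l_n(s)+b_n^{-1}[D^kF_n](t+\delta_ns)$ is taut between $l_n$ and $u_n$. It is the only such function, because the tube closes at both ends and the distance between two taut functions is convex. Skorokhod's representation and Lemma 2.3 now give parts 2 and 3.

For part 1, let $3\le k=o(n^{2/3})$ and $I_n(d)=[t-dn^{-1/3},t+dn^{-1/3}]$. Since $w(0+,t)=\infty$, Theorem 4.2 and monotonicity of $K_k$ give
$$n^{2/3}\min_{I_n(d)}K_k\to\infty\quad\text{in probability}.$$
On the other hand, $D^kF_n\le DF_n=O_p(n^{-2/3})$ uniformly on $I_n(d)$, by the known convergence for $k=1$. With probability tending to one, $T_k$ therefore stays away from the upper boundary on $I_n(d)$, and so is concave there. In that case
$$\mathrm{CM}_{I_n(d)}F_n\le T_k\le\mathrm{CM}F_n\quad\text{on }I_n(d).$$
By Lemmas 2.1 and 3.5 of KULIKOV AND LOPUHAÄ (2006), for large $n$ the outer two functions agree on $I_n(d/2)$ with probability at least $1-8e^{-Cd^3}$, where $C>0$ does not depend on $d$. Letting $d\to\infty$ proves the asserted equality, and hence convergence to $\zeta$.

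Conversely, suppose that $k\ge\tau n^{2/3}$ along a subsequence, with $\tau>0$. By property 1 of Lemma 2.1 and Theorem 4.2, along it
$$\zeta^{(k)}_{nt}(0)\le c_1(t)w(\tau,t)+o_p(1).$$
But $\zeta(0)\ge\frac12(Z(-1)+Z(1))$ has unbounded support, so the limit cannot be $\zeta$. ∎

For even $k$, the identity $D^kF_n=K_k-D^{k-1}F_n$ shows that parts 2 and 3 hold with limits $\rho-\zeta_\rho$ and $1-\xi$.

The restriction $k=o(n^2/\log^4n)$ comes from (3.1), and we do not treat larger $k$. Some restriction is necessary: for $k\geq2$ we have $K_k\ge1/n$ at every observation, so part 2 of Theorem 4.2 fails when $k/n^2\to\infty$.
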